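\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pr}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\db}{\partial_b}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{\bf Online Local Volatility Calibration: A Sharp Smoothness Threshold and Nearly Bang-Bang Reconstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online method of Albani and Zubelli uses Tikhonov regularization to calibrate a family of local variance surfaces, indexed by the spot price and confined between constants $a_1<a_2$. Its convergence theory assumes that the true family has finite penalty. We determine how far this assumption can be weakened for $L^2$ price data and the quadratic penalty of $H^l(0,S,H^{1+\varepsilon}(D))$, where $l>1/2$ and $H^{1+\varepsilon}(D)$ carries the restricted Bessel potential norm. Suppose the true family stays away from the bounds and has Sobolev regularity $p$ in the spot, with values in $H^{1+\varepsilon}(D)$. If $p\ge 2l/(3+\varepsilon)$, the minimizers converge locally in $L^2$ under Morozov's principle or a suitable a priori rule. For every smaller $p$ we construct a family that no choice of the regularization parameter recovers from exact data, although calibrating its surfaces one at a time recovers it uniformly. The family is smooth in maturity and strike, and can be taken arbitrarily close to a Black--Scholes model. It can also be chosen so that, for all small parameters, the online minimizers are close to $a_1$ or $a_2$ on all but an arbitrarily small part of a prescribed compact region.
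\end{abstract}

\noindent{\bf Keywords:} Local Volatility Calibration, Online Estimation, Oversmoothing Penalty, Homogenization, Morozov's Principle.

\section{Introduction}

Recovering Dupire's local volatility \cite{dupire} from European call prices is a nonlinear and ill-posed coefficient problem. Let $\tau$ be the time to maturity, $y$ the log-moneyness and $a=\sigma^2/2$ the local variance. The call price, divided by the spot, solves
\begin{equation}\label{dup}
u_\tau=a(\tau,y)(u_{yy}-u_y)+bu_y\quad\text{in }D=(0,T)\times\R,\qquad u(0,y)=(1-e^y)^+,
\end{equation}
where $b\in\R$ is a constant. Tikhonov regularization for a single price surface was analyzed in \cite{crepey,eggeng,dsz}. We call this the standard method.

Albani and Zubelli \cite{az} proposed an {\em online} method, developed further in \cite{aaz}. Price surfaces from different dates are sorted by the spot $S_{\min}+s$, $s\in[0,S]$. A whole family $\A:s\mapsto a(s)$ with $a_1\le a(s)\le a_2$ is then fitted at once. With the penalty used in their experiments, one minimizes
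$$
\|\U(\A)-\U^\delta\|^2_{L^2}+\alpha\|\A-a_0\|^2_{H^l(0,S,H^{1+\varepsilon}(D))},
$$
where $\U(\A)$ is the family of model prices, $\U^\delta$ is the data and $a_0$ is a prior. They prove convergence when the true family $\A^\dagger$ has finite penalty, and they argue that the online method then loses nothing against the standard one \cite[Section~5]{az}.

Finite penalty is a strong requirement here. Neighboring spots may come from distant dates, so the sorted family can be rough in $s$ even when each surface is very smooth. The penalty is then {\em oversmoothing}. For linear problems in Hilbert scales, Natterer \cite{natterer} showed that oversmoothing does no harm. Hofmann and Math\'e \cite{hm} extended this to nonlinear operators, and Hofmann and Plato \cite{hp} obtained convergence without any smoothness of the solution; see \cite{chy} for Banach spaces. The results of \cite{natterer,hm,hp} assume that the data misfit is equivalent to a negative norm in the scale of the penalty. They do not apply to $\U$, which smooths in $(\tau,y)$ but not in $s$.

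This article makes three contributions. They concern global minimizers, and true families that stay away from $a_1$ and $a_2$.

Firstly, the online method still converges, locally in $L^2$, when $\A^\dagger$ has only
$$
p_*:=\frac{2l}{3+\varepsilon}
$$
derivatives in $s$. With $p_0:=l/(2+\varepsilon)<p_*$ derivatives, the reciprocals $1/a$ still converge weakly.

Secondly, $p_*$ cannot be lowered. For each $p<p_*$ we construct a family with $p$ derivatives on which the online method fails for every parameter choice, even with exact data, while the standard method converges uniformly in $s$. For $l=1$, the value used in the experiments of \cite{az}, and $\varepsilon<1$, this family can be smoother in $s$ than a Brownian path.

Thirdly, we describe the failure. On most of a prescribed compact region, the minimizers in our example are close to one of the two a priori bounds. Their average is close to $a_1+a_2-a_1a_2/a^\dagger$, which is the largest value compatible with the harmonic mean $a^\dagger$. For instance, with volatility bounds of $10\%$ and $60\%$ and a true volatility near $30\%$, the average calibrated variance corresponds to a volatility of about $57\%$.

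The following heuristic explains the exponent. If $a$ oscillates in $y$ with a high frequency $k$, prices see only its harmonic mean $\langle 1/a\rangle^{-1}$, up to an error $k^{-2}$. Adding a small smooth function $h$ to $a$ moves this mean by $\kappa h$, where $\kappa=\langle a^{-2}\rangle/\langle a^{-1}\rangle^2>1$. So an oscillation that does not depend on $s$ lets one follow the data with a smaller variation in $s$. This saves a fixed fraction of the Tikhonov functional, whose size is $\alpha^{p/l}$. The oscillation costs $k^{-4}+\alpha k^{2+2\varepsilon}$, which is of order $\alpha^{2/(3+\varepsilon)}$ for the best $k$. It therefore pays when $p<p_*$.

Oscillating coefficients are a classical source of counterexamples for problems without a smoothness penalty \cite{murat77}, and it is also classical that a small higher-order term selects their scale \cite{muller}. In our example the unpenalized problem has a unique solution, and it is the smoothness penalty that makes oscillation profitable. The tools we borrow are correctors \cite{blp}, compensated compactness \cite{murat78} and paralinearization \cite{bony}.

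Section~\ref{s2} fixes the setting. Section~\ref{s3} studies the forward operator on oscillating coefficients. Convergence is proved in Theorem~\ref{t1} of Section~\ref{s4}. The example is given in Theorem~\ref{t2} and Corollary~\ref{c1} of Section~\ref{s5}. The appendix contains a chain rule used there.

\section{Preliminaries}\label{s2}

Fix $\varepsilon>0$, $l>1/2$, $S_{\min}>0$ and $0<a_1<a_2$, and put $r=1+\varepsilon$. Thus $p_*=2l/(r+2)$ and $p_0=l/(r+1)$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(D)$.

Let $H=H^r(D)$ be the space of restrictions to $D$ of elements of $H^r(\R^2)$, with the quotient norm induced by $\|(1-\Delta)^{r/2}\cdot\|_{L^2(\R^2)}$. Its elements are bounded and H\"older continuous. Each $f\in L^1(D)$ defines a functional on $H$, with Riesz representative $\mathcal K*f$ and norm
\begin{equation}\label{dual}
\|f\|_*^2=\int_D\int_D\mathcal K(x-x')f(x)f(x')\,dx\,dx'.
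\end{equation}
Here $\mathcal K$ is the Bessel kernel of order $2r$. It is strictly positive \cite[Chapter~V]{stein}, and it is bounded since $r>1$.

We call a function on $D$ {\em regular} if it is smooth with bounded derivatives of all orders and takes values in a compact subinterval of $(a_1,a_2)$. Fix a regular prior $a_0$, for example a constant, and set
$$
Q=\{a\in a_0+H:\ a_1\le a\le a_2\},\qquad [a]=1+\|a-a_0\|_H .
$$
Interpolation between $L^2$ and $H^r$ on a bounded rectangle gives, for compact $D_0\subset D$,
\begin{equation}\label{grad}
\|\nabla a\|_{L^2(D_0)}\le C(D_0)\,[a]^{1/r},\qquad a\in Q.
\end{equation}

As in \cite{az}, families are extended evenly and periodically in $s$. We rescale $[0,S]$ to $[0,\pi]$, so that families are even functions on $\T=\R/2\pi\Z$, with normalized measure $ds$. For $p>0$, the space $X^p=H^p(0,S,H)$ and the data space $\Y$ have the norms
$$
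\|\A\|_{X^p}^2=\sum_{k\in\Z}(1+|k|^p)^2\|\hat a(k)\|_H^2,\qquad
\|\mathcal V\|_\Y^2=\int_\T w(s)\|v(s)\|^2ds .
$$
We use the first notation for scalar functions too. The weight is $w(s)=S(S_{\min}+S|s|/\pi)^2$ for $|s|\le\pi$. It restores the spot factor removed in \eqref{dup}, so the misfit is exactly that of \cite{az}. Finally, let
$$
\Q=\{\A\in a_0+X^l:\ a(s)\in Q\text{ for all }s\}.
$$

\begin{df}
A family $\A^\dagger$ is $p$-admissible if $\A^\dagger-a_0\in X^p$ and its values lie in a compact subinterval of $(a_1,a_2)$. A sequence of families converges locally if it converges in $L^2(\T\times D_0)$ for every compact $D_0\subset D$.
\end{df}

\section{The Forward Operator}\label{s3}

Write
$$
\db=\partial_\tau-b\partial_y,\qquad \Lambda=\partial_y^2-\partial_y,\qquad L_a=\db-a\Lambda,
$$
and let $W=\{v\in W^{1,2}_2(D):v(0,\cdot)=0\}$. We begin with some known facts; compare \cite{crepey,eggeng}.

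For measurable $a$ with $a_1/2\le a\le 2a_2$, the operator $L_a:W\to L^2(D)$ is invertible, with uniformly bounded inverse. Indeed, multiplying $L_av=f$ by $-v_{yy}$ and using Gronwall's inequality bounds $v_y$ and $v_{yy}$. The equation then bounds $v_\tau$ and $v$, and the method of continuity gives solvability.

Let $u(a)$ solve \eqref{dup}, and put $G_a=\Lambda u(a)$ and $F(a)=u(a)-u(a_0)$. For a constant $\bar a$, the function $G_{\bar a}(\tau,\cdot)$ is a Gaussian density of variance $2\bar a\tau$, so $G_{\bar a}\in L^2(D)$. In general $u(a)=u(\bar a)+L_a^{-1}((a-\bar a)G_{\bar a})$. Hence $\|G_a\|$ and $\|F(a)\|_W$ are uniformly bounded. Since $L_a$ is affine in $a$, the map $F$ is $C^\infty$ from $L^\infty(D)$ to $W$ near the above set of coefficients, and each of its derivatives is bounded on that set. Moreover,
\begin{equation}\label{diff}
F(a)-F(\tilde a)=L_a^{-1}\big((a-\tilde a)G_{\tilde a}\big),\qquad F'(a)h=L_a^{-1}(hG_a).
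\end{equation}
We mostly use the first identity in the form
\begin{equation}\label{recip}
a^{-1}\db v-\Lambda v=(1-\tilde a/a)\,G_{\tilde a},\qquad v=F(a)-F(\tilde a).
\end{equation}

Uniformly parabolic operators with bounded H\"older coefficients have strictly positive fundamental solutions, and interior Schauder estimates hold for them \cite[Chapters~1--3]{friedman}. We use three consequences.
\begin{itemize}
\item For $a\in Q$ we have $G_a>0$ in $D$. Indeed, $G_a$ is the transition density solving $\db G=\Lambda(aG)$ with a unit mass at $y=0$ as initial value.
\item For regular $a$, the function $G_a$ is smooth in $D$. Its derivatives on compact sets are controlled by the bounds on $a$ and its derivatives.
\item For regular $a$, the operator $L_a^{-1}$ has a kernel $Z(\tau,y;\tau',y')$ that is positive for $\tau>\tau'$ and zero otherwise.
\end{itemize}
By \eqref{diff}, $F$ is thus injective on $Q$. Weak convergence in $H$ implies bounded pointwise convergence, so $F$ also maps weakly convergent sequences in $Q$ to strongly convergent ones.

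Our first estimate comes from testing the equation with the difference of the coefficients, an idea familiar from elliptic identification problems \cite{aless}.

\begin{pr}\label{p1}
Let $a,\tilde a\in Q$ and $v=F(a)-F(\tilde a)$. If $\psi\in C^2$ is supported in a compact set $D_0\subset D$, then
\begin{equation}\label{weak}
\Big|\int_D\psi\,(1-\tilde a/a)G_{\tilde a}\Big|\le C(D_0)\|v\|\big(\|\psi\|_{C^2}+\|\psi\|_\infty[a]^{1/r}\big).
\end{equation}
If $0\le\zeta\in C_c^\infty(D)$ and $0<\ell\le\ell_0(\zeta)$, then
\begin{equation}\label{strong}
\int_D\zeta\,(a-\tilde a)^2G_{\tilde a}\le C(\zeta)\big(\ell^r\|a-\tilde a\|_H+\ell^{-2}\|v\|+\|v\|[a]^{1/r}\big).
\end{equation}
\end{pr}
\begin{proof}
For \eqref{weak}, multiply \eqref{recip} by $\psi$, move all derivatives off $v$, and use \eqref{grad}.

Let $h=a-\tilde a$. Let $h_\ell$ be its mollification at scale $\ell$ by a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil r\rceil$ vanish. On the support of $\zeta$ we have $\|h-h_\ell\|_{L^2}\le C\ell^r\|h\|_H$. Since $|h|\le a_2$, we also have $|\nabla^jh_\ell|\le C\ell^{-j}$ there. Now write
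$$
\int_D\zeta\,\frac{h^2}{a}G_{\tilde a}=\int_D\zeta(h-h_\ell)\frac haG_{\tilde a}+\int_D\zeta h_\ell\,(1-\tilde a/a)G_{\tilde a}.
$$
Apply the Cauchy--Schwarz inequality to the first term and \eqref{weak} to the second.
\end{proof}

Next we show that prices are almost blind to fast oscillations in $y$. Brackets $\langle\cdot\rangle$ denote the average over a periodic variable $\xi\in\T$.

\begin{pr}\label{p2}
Let $M:D\times\T\to[a_1,a_2]$ be smooth with bounded derivatives, even in $\xi$, and independent of $\xi$ for $(\tau,y)$ outside a compact set $D_1\subset D$. Put $g=\langle 1/M\rangle^{-1}$ and $M^k(\tau,y)=M(\tau,y,ky)$. For $k\ge1$,
$$
\|F(M^k)-F(g)\|\le Ck^{-2},\qquad \|M^k-g\|_H\le Ck^r .
$$
The constant depends on $M$ only through $D_1$ and the bounds on its derivatives.
\end{pr}
\begin{proof}
The second bound is clear for integer orders and follows for $r$ by interpolation.

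The function $f=(1-g/M)G_g$ is smooth and supported in $D_1\times\T$. It is even in $\xi$ and $\langle f\rangle=0$. With primes denoting $\partial_\xi$, let $\chi_2,\chi_3$ be the periodic solutions with zero mean of
$$
\chi_2''=-f,\qquad \chi_3''=(1-b/M)\chi_2'-2\partial_y\chi_2' .
$$
The second equation is solvable because $\chi_2$ is even, so that its right side is odd. Let $z=(k^{-2}\chi_2+k^{-3}\chi_3)(\tau,y,ky)\in W$. The terms of order $k^{-1}$ cancel, and
$$
(M^k)^{-1}\db z-\Lambda z=f(\tau,y,ky)+O(k^{-2}),
$$
where the remainder is uniform and supported in $D_1$. By \eqref{recip} and the uniform bound on $L_{M^k}^{-1}$, we get $\|F(M^k)-F(g)-z\|_W\le Ck^{-2}$. Since $\|z\|\le Ck^{-2}$, the first bound follows.
\end{proof}

The derivative of the prices does see the oscillations. Since we shall apply this to minimizers, we prove it without any periodicity assumption. For $e\in L^2(D)$ put
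$$
\Phi(a)=(F(a),e),\qquad \phi_a=(L_a^{-1})^*e,
$$
with the adjoint taken in $L^2(D)$. By \eqref{diff}, $\Phi'(a)$ is integration against $\phi_aG_a\in L^1(D)$, and we identify the two.

\begin{pr}\label{p3}
Let $a_*$ and $g_n$ be regular, with $g_n\to a_*$ uniformly together with each derivative. Let $a_n\in Q$ satisfy
$$
\|F(a_n)-F(g_n)\|\,[a_n]^{1/r}\to0 .
$$
Then $1/a_n\wto1/a_*$ weakly-$*$ in $L^\infty(D)$, and
$$
\big\|\Phi'(a_n)-(a_*/a_n)^2\,\Phi'(a_*)\big\|_{L^1(D)}\to0 .
$$
\end{pr}
\begin{proof}
For $v,z\in W$ and $\zeta\in C_c^\infty(D)$, integration by parts and density give
\begin{equation}\label{null}
\int_D\zeta\,(v_{yy}\db z+z_{yy}\db v)=\int_D(\db\zeta)\,v_yz_y-\int_D\zeta_y\,(v_y\db z+z_y\db v).
\end{equation}

\noindent{\it The factor $G_{a_n}$.} The sequence $v_n=F(a_n)-F(g_n)$ is bounded in $W$ and tends to zero in $L^2$. Hence $\|\partial_yv_n\|^2\le\|v_n\|\|\partial_y^2v_n\|\to0$. Multiplying \eqref{recip} by $\zeta\db v_n$ yields
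$$
\int_D\frac{\zeta}{a_n}|\db v_n|^2=\int_D\zeta\,\Lambda v_n\,\db v_n-\int_Dv_n\,\db\big(\zeta(1-g_n/a_n)G_{g_n}\big).
$$
The first term on the right tends to zero by \eqref{null} with $v=z=v_n$. The second is $O(\|v_n\|[a_n]^{1/r})$ by \eqref{grad}. So $\db v_n\to0$ in $L^2_{loc}$.

Put $\tilde v_n=F(a_n)-F(a_*)$. Since $\tilde v_n-v_n\to0$ in $W$, we obtain
\begin{equation}\label{vt}
\tilde v_n\wto0\text{ in }W,\qquad\partial_y\tilde v_n\to0\text{ in }L^2,\qquad a_nG_{a_n}-a_*G_{a_*}=\db\tilde v_n\to0\text{ in }L^2_{loc}.
\end{equation}
Also, by \eqref{recip},
\begin{equation}\label{cn}
(1/a_n-1/a_*)\,a_*G_{a_*}=\Lambda\tilde v_n-a_n^{-1}\db\tilde v_n .
\end{equation}
As $a_*G_{a_*}$ is smooth and positive, this proves $1/a_n\wto1/a_*$.

\noindent{\it The factor $\phi_{a_n}$.} Let $f_n\wto f$ in $L^2(D)$. The functions $z_n=L_{a_n}^{-1}(a_nf_n)$ are bounded in $W$ and solve $a_n^{-1}\db z_n-\Lambda z_n=f_n$. By \eqref{null} and \eqref{vt}, $\int\zeta\,\Lambda\tilde v_n\,\db z_n\to0$ for every test function $\zeta$. Multiplying \eqref{cn} by $\zeta\db z_n$, we deduce that $(1/a_n-1/a_*)\db z_n\to0$ in distributions. So every weak cluster point of $z_n$ equals $L_{a_*}^{-1}(a_*f)$, and
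$$
(a_n\phi_{a_n},f_n)=(e,z_n)\to(a_*\phi_{a_*},f).
$$
This holds for every weakly convergent sequence $f_n$. Therefore $a_n\phi_{a_n}\to a_*\phi_{a_*}$ strongly in $L^2(D)$.

The sequence $a_nG_{a_n}$ is bounded in $L^2(D)$ and converges in $L^2_{loc}$. Hence $a_n^2\phi_{a_n}G_{a_n}\to a_*^2\phi_{a_*}G_{a_*}$ in $L^1(D)$. Dividing by $a_n^2$ finishes the proof.
\end{proof}

\section{The Inverse Problem}\label{s4}

Let $\U(\A)(s)=F(a(s))$. Given a true family $\A^\dagger$ and data with $\|\U^\delta-\U(\A^\dagger)\|_\Y\le\delta$, the online method minimizes
\begin{equation}\label{tik}
\F^\delta_\alpha(\A)=\|\U(\A)-\U^\delta\|_\Y^2+\alpha\|\A-a_0\|_{X^l}^2\qquad\text{over }\Q .
\end{equation}
Weak convergence in $X^l$ implies weak convergence of each surface in $H$. So minimizers $\A^\delta_\alpha$ exist by the direct method, as in \cite{az}. They need not be unique, and our statements apply to all of them.

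Let $\F_\alpha$ be the functional \eqref{tik} with exact data, and let $\mm(\alpha)$ be its minimum. The square roots of $\F_\alpha$ and $\F^\delta_\alpha$ differ by at most $\delta$. Hence
\begin{equation}\label{near}
\F_\alpha(\A^\delta_\alpha)^{1/2}\le\mm(\alpha)^{1/2}+2\delta .
\end{equation}

\begin{df}
Fix $1<\tau_1\le\tau_2$ and $\bar q\ge1$. A minimizer $\A^\delta_\alpha$ satisfies the discrepancy principle if $\|\U(\A^\delta_\alpha)-\U^\delta\|_\Y\le\tau_2\delta$, and some minimizer with parameter $\bar q\alpha$ has residual at least $\tau_1\delta$.
\end{df}

This covers both rules used in \cite{az}: the relaxed Morozov principle \cite{ar}, with $\bar q=1$, and the sequential one \cite{ahm}, with $\tau_1=\tau_2$ and $\bar q>1$.

\begin{lem}\label{l1}
If $0<p<l$ and $\A^\dagger$ is $p$-admissible, then $\mm(\alpha)=o(\alpha^{p/l})$ as $\alpha\to0$.
\end{lem}
\begin{proof}
Let $N=\alpha^{-1/(2l)}$. Define $\A_N$ by applying to $\A^\dagger$ the Fourier multiplier $\varphi(k/N)$, where $\varphi\in C_c^\infty(\R)$ is even and $\varphi(0)=1$. If $p\le1$, choose $\varphi$ with nonnegative Fourier transform; then $\A_N\in\Q$. If $p>1$, choose $\varphi=1$ near zero; then $\A_N\to\A^\dagger$ uniformly, and $\A_N\in\Q$ for large $N$.

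Let $c_k$ be the Fourier coefficients of $\A^\dagger-a_0$. Since $F$ is Lipschitz on $Q$,
$$
N^{2p}\F_\alpha(\A_N)\le C\sum_k\|c_k\|_H^2\Big(N^{2p}|1-\varphi(k/N)|^2+N^{2p-2l}(1+|k|^l)^2\varphi(k/N)^2\Big).
$$
In both cases the last factor is at most $C(1+|k|)^{2p}$, and it tends to zero for each $k$. Dominated convergence applies.
\end{proof}

\begin{theo}[Convergence]\label{t1}
Let $p\in\{p_*,p_0\}$ and let $\A^\dagger$ be $p$-admissible. Let $\delta\to0$. Assume either that $\alpha\to0$ with $\delta^2=o(\alpha^{p/l})$, or that $\A^\delta_\alpha$ satisfies the discrepancy principle.
\begin{enumerate}
\item[(a)] If $p=p_*$, then $\A^\delta_\alpha\to\A^\dagger$ locally.
\item[(b)] If $p=p_0$, then $1/\A^\delta_\alpha\wto1/\A^\dagger$ weakly-$*$ in $L^\infty(\T\times D)$.
\end{enumerate}
\end{theo}
\begin{proof}
Put $\rho=\|\U(\A^\delta_\alpha)-\U(\A^\dagger)\|_\Y$ and $R=1+\|\A^\delta_\alpha-a_0\|_{X^l}$. We claim that
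\begin{equation}\label{prod}
\rho^{1-p/l}R^{p/l}\to0 .
\end{equation}
Under the a priori rule, \eqref{near} and Lemma~\ref{l1} give $\rho^2=o(\alpha^{p/l})$ and $R^2=o(\alpha^{p/l-1})$. These imply \eqref{prod}.

Under the discrepancy principle we have $\rho\le(\tau_2+1)\delta$ and
$$
\tau_1\delta\le\mm(\bar q\alpha)^{1/2}+\delta\le(\bar q\,\mm(\alpha))^{1/2}+\delta .
$$
So $\delta^2\le C\mm(\alpha)$. Along a subsequence with $\alpha\to0$, the a priori condition therefore holds. Along a subsequence with $\alpha$ bounded below, $R$ is bounded by \eqref{near}, because $\mm$ is bounded, and $\rho\to0$. This proves the claim.

(a) Here \eqref{prod} reads $\rho^rR^2\to0$. Apply \eqref{strong} with $\tilde a=a^\dagger(s)$ and $\ell=(\rho/R)^{1/(r+2)}$, letting $\ell\to0$ if $\rho=0$. Integration in $s$ gives
$$
\int_\T\int_D\zeta\,(a^\delta_\alpha-a^\dagger)^2G_{a^\dagger}\le C\big((\rho^rR^2)^{1/(r+2)}+\rho R^{1/r}\big)\to0 .
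$$
Since $G_{a^\dagger}>0$, we have convergence in measure on compact sets. The families are uniformly bounded, so they converge locally.

(b) Here \eqref{prod} reads $\rho R^{1/r}\to0$. By \eqref{weak}, integrated in $s$, every weak-$*$ cluster point $c$ of $1/\A^\delta_\alpha$ satisfies $(1-a^\dagger c)G_{a^\dagger}=0$. Thus $c=1/a^\dagger$.
\end{proof}

\section{Sharpness of the Threshold}\label{s5}

Fix a regular $a_*\in Q$. If $a_0$ is constant, one may take the Black--Scholes model $a_*=a_0$.

\begin{theo}[Nearly Bang-Bang Minimizers]\label{t2}
Let $0<p<p_*$, let $D_0\subset D$ be compact and let $\eta>0$. There exist a $\max(p,p_0)$-admissible family $\A^\dagger$ and a number $\alpha_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] The functions $a^\dagger(s)-a_*$ have a common compact support in $\overline D$, depend continuously on $s$ in every $C^k(\overline D)$, and satisfy $\|a^\dagger(s)-a_*\|_H\le\eta$.
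\item[(ii)] If $0<\alpha\le\alpha_0$ and $\|\U^\delta-\U(\A^\dagger)\|^2_\Y\le\alpha^{p_*/l}$, then every minimizer of \eqref{tik} satisfies
\begin{equation}\label{bang}
\int_\T\int_{D_0}(a^\delta_\alpha-a_1)(a_2-a^\delta_\alpha)\le\eta .
\end{equation}
\end{enumerate}
\end{theo}

The condition in (ii) holds for exact data. For small $\delta$ it also holds under the a priori rules of Theorem~\ref{t1}(a), which include the choice $\alpha\approx\delta$ of \cite{az}.

\subsection{The Largest Amplification}

Define
$$
\kappa_*=\frac{a_*(a_1+a_2-a_*)}{a_1a_2},\qquad V(a)=a_*^2\Big(\frac1{a_1}-\frac1a\Big)\Big(\frac1a-\frac1{a_2}\Big).
$$
Then $\inf\kappa_*>1$, and $V(a)$ is comparable to $(a-a_1)(a_2-a)$ for $a_1\le a\le a_2$. Expanding the product gives
\begin{equation}\label{alg}
(a_*/a)^2=\kappa_*-V(a)+a_*^2\Big(\frac1{a_1}+\frac1{a_2}\Big)\Big(\frac1a-\frac1{a_*}\Big).
\end{equation}
So, among oscillations with harmonic mean $a_*$, the mean of $(a_*/a)^2$ is at most $\kappa_*$. Equality holds exactly for those taking only the values $a_1$ and $a_2$.

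Consider $B:H\to L^2(D)$, $Bh=F'(a_*)(\kappa_*h)$. It is nonzero, and it is compact by \eqref{diff} and dominated convergence. Let $\lambda=\|B\|$. The next lemma is a Perron--Frobenius argument.

\begin{lem}\label{l2}
There are unit vectors $h_*\in H$ and $e\in L^2(D)$ with $Bh_*=\lambda e$ and $B^*e=\lambda h_*$, such that $h_*$ and $\Gamma:=G_{a_*}(L_{a_*}^{-1})^*e$ are positive almost everywhere.
\end{lem}
\begin{proof}
Choose a unit vector $e$ maximizing $\|B^*e\|_H=\|\kappa_*G_{a_*}(L_{a_*}^{-1})^*e\|_*$. The kernels $Z$ and $\mathcal K$ are nonnegative, so by \eqref{dual} we may replace $e$ by $|e|$. Put $h_*=\lambda^{-1}B^*e=\lambda^{-1}\mathcal K*(\kappa_*\Gamma)$. Since $\Gamma$ is nonnegative and nonzero, $h_*>0$. Maximality gives $Bh_*=\lambda e$. Positivity of $Z$ now gives $e>0$, and then $\Gamma>0$.
\end{proof}

From now on $\Phi$ is defined with this $e$. Thus $\Phi'(a_*)=\Gamma$ and $\|\kappa_*\Gamma\|_*=\lambda$. We measure how far a surface $a\in Q$ is from the two bounds by the bounded functional
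$$
I(a)=\lambda\int_DV(a)\,\Gamma h_*\ \ge0 .
$$

\begin{lem}\label{l3}
Under the hypotheses of Proposition~\ref{p3},
$$
\limsup_{n\to\infty}\big(\|\Phi'(a_n)\|_*^2+I(a_n)\big)\le\lambda^2 .
$$
\end{lem}
\begin{proof}
Pass to a subsequence realizing the upper limit, along which $V(a_n)\wto V_\infty\ge0$ weakly-$*$. By Proposition~\ref{p3} and \eqref{alg}, $(a_*/a_n)^2\wto\kappa_*-V_\infty$, and this limit is nonnegative. The tensor squares of these functions also converge weakly-$*$, and $\mathcal K(x-x')\Gamma(x)\Gamma(x')$ is integrable. So Proposition~\ref{p3} and \eqref{dual} give $\|\Phi'(a_n)\|_*^2\to\|(\kappa_*-V_\infty)\Gamma\|_*^2$. By positivity, this limit is at most
$$
\int_D(\kappa_*-V_\infty)\Gamma\ \mathcal K*(\kappa_*\Gamma)=\lambda^2-\lambda\int_DV_\infty\Gamma h_*=\lambda^2-\lim I(a_n).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Fix $q$ with $\max(p,p_0)<q<p_*$, and consider the Weierstrass function
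$$
\theta(s)=\sum_{i\ge0}2^{-iq}\cos(2^is),\qquad|\theta|\le\Theta:=\sum_{i\ge0}2^{-iq}.
$$
Let $\nu\in(0,1/3)$, to be chosen at the end. The symbol $C_0$ denotes constants independent of $\nu$ and of the choices made in Step~1. Other constants may depend on those choices.

\medskip\noindent{\bf Step 1: The true family.} Define $f:D\to(0,1)$ by $f/a_1+(1-f)/a_2=1/a_*$. For $|\xi|\le\pi$, let $c(\tau,y,\xi)$ equal $1/a_1$ if $|\xi|<\pi f(\tau,y)$, and $1/a_2$ otherwise. Convolve $c$ in $\xi$ with a smooth even probability density on $\T$. The result $\tilde c$ is smooth in all variables. For $\zeta\in C_c^\infty(D)$ with $0\le\zeta<1$, define $M$ by
$$
1/M=(1-\zeta)/a_*+\zeta\tilde c .
$$
This $M$ satisfies the hypotheses of Proposition~\ref{p2}. Its values lie in a compact subinterval of $(a_1,a_2)$, and $\langle1/M\rangle=1/a_*$.

As the density concentrates and $\zeta\to1$ pointwise, $\kappa:=a_*^2\langle M^{-2}\rangle$ tends to $\kappa_*$ pointwise and boundedly, by \eqref{alg}. We can therefore fix $M$, and a function $h\in C_c^\infty(\overline D)$ near $h_*$ with $\|h\|_H=1$, such that $\|F'(a_*)(\kappa h)-\lambda e\|<\nu\lambda$. Put
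$$
g_t=\big\langle(M+th)^{-1}\big\rangle^{-1}.
$$
For small $|t|$ this is a smooth curve of regular elements of $Q$. They equal $a_*$ outside the support of $h$, and $g_0=a_*$, $\partial_tg_t|_{t=0}=\kappa h$.

Choose $t_0>0$ so small that the following hold for $|t|\le t_0$. The function $M+th$ takes values in a fixed compact subinterval of $(a_1,a_2)$, we have $\|g_t-a_*\|_H\le\eta$, and
\begin{equation}\label{speed}
\Big\|\frac{d}{dt}F(g_t)-\lambda e\Big\|\le\nu\lambda .
\end{equation}
Moreover, for every $a\in Q$,
\begin{equation}\label{rigid}
\|F(a)-F(g_t)\|\,[a]^{1/r}\le t_0\quad\Longrightarrow\quad\|\Phi'(a)\|_*^2+I(a)\le(1+\nu)\lambda^2 .
\end{equation}
The last requirement can be met, since counterexamples with $t_0\to0$ would contradict Lemma~\ref{l3}.

Set $\mu=t_0/\Theta$ and
$$
a^\dagger(s)=g_{\mu\theta(s)} .
$$
Property (i) is immediate. For every noninteger $q'\in(0,q)$ we have $\theta\in C^{q'}(\T)$, and hence $\A^\dagger-a_0\in C^{q'}(\T;H)$. So $\A^\dagger$ is $p'$-admissible for every $p'\in(0,q)$.

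Now take any sequence $\alpha\to0$, with data as in (ii) and minimizers $\A:s\mapsto a(s)$. We omit the index of the sequence. Let $N$ be the power of $2$ with $1\le\alpha N^{2l}<4^l$, and pass to a subsequence along which $\alpha N^{2l}\to\beta\in[1,4^l]$. For $j\in\Z$ and $x\ge0$, put
$$
\omega=\mu N^{-q},\qquad\beta_j=4^{jl}\beta,\qquad E_j(x,s)=4^{-jq}\,\frac{w(s)\beta_j}{w(s)x+\beta_j},\qquad
\bar E=\frac12\sum_{j\in\Z}\int_\T E_j(\lambda^2,s)\,ds .
$$
Since $0<q<l$, we have $\bar E\le C_0$.

\medskip\noindent{\bf Step 2: An upper bound for the functional.} We show that
\begin{equation}\label{upper}
\limsup\ \omega^{-2}\F_\alpha(\A)\le(1+\nu)^2\lambda^2\bar E .
\end{equation}
Let $\vartheta$ be an even trigonometric polynomial with $|\vartheta|\le\Theta$, and let $k=\alpha^{-1/(2r+4)}$. The family $s\mapsto M^k+\mu\vartheta(s)h$ belongs to $\Q$. Apply Proposition~\ref{p2} to $M+th$. It shows that the prices of this family differ from $F(g_{\mu\vartheta(s)})$ by $O(k^{-2})$, uniformly in $s$ and $\vartheta$. By \eqref{speed} and Minkowski's inequality,
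\begin{equation}\label{comp}
\mm(\alpha)^{1/2}\le(1+\nu)\mu\Big(\lambda^2\int_\T w(\vartheta-\theta)^2+\alpha\|\vartheta\|_{X^l}^2\Big)^{1/2}+C\big(k^{-2}+\alpha^{1/2}k^r\big).
\end{equation}
The last term is $O(\alpha^{1/(r+2)})=O(N^{-p_*})$. It is $o(\omega)$ because $q<p_*$. The data error is $o(\omega)$ for the same reason.

Fix an integer $J\ge1$ and even trigonometric polynomials $m_j$ with values in $[0,1]$, for $|j|\le J$. For large $N$, take
$$
\vartheta(s)=\sum_{1\le2^i<2^{-J}N}2^{-iq}\cos(2^is)+N^{-q}\sum_{|j|\le J}2^{-jq}m_j(s)\cos(2^jNs).
$$
The first sum contributes at most $CN^{-q}2^{-J(l-q)}$ to $\alpha^{1/2}\|\vartheta\|_{X^l}$. The terms of $\theta$ with frequency above $2^JN$ have $L^2$ norm at most $CN^{-q}2^{-Jq}$. The remaining terms have disjoint spectra for large $N$. By the Riemann--Lebesgue lemma they are also asymptotically orthogonal for the weight $w$. Their contribution to the bracket in \eqref{comp}, multiplied by $N^{2q}$, therefore tends to
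$$
\frac12\sum_{|j|\le J}4^{-jq}\int_\T\big(w\lambda^2(1-m_j)^2+\beta_jm_j^2\big)\,ds .
$$
Let $m_j$ approach $w\lambda^2/(w\lambda^2+\beta_j)$ uniformly, using Fej\'er means, and then let $J\to\infty$. The last expression tends to $\lambda^2\bar E$. Together with \eqref{near}, this proves \eqref{upper}. In particular,
\begin{equation}\label{size}
\|\U(\A)-\U(\A^\dagger)\|_\Y\le C\omega,\qquad\|\A-a_0\|_{X^l}\le C\omega N^l .
\end{equation}

\medskip\noindent{\bf Step 3: A lower bound for the functional.} Let $\gamma(s)=\|\Phi'(a(s))\|_*$. We show that, for each fixed $J$,
\begin{equation}\label{lower}
\omega^{-2}\F_\alpha(\A)\ge(1-\nu)^{2l+2}\lambda^2\sum_{|j|\le J}\int_\T\cos^2(2^jNs)\,E_j(\gamma(s)^2,s)\,ds-o(1).
\end{equation}
Take a smooth even $\psi:\R\to[0,1]$ with $\psi(1)=1$ and support in $\{1-\nu<|x|<1+\nu\}$. Let $P_j$ be the Fourier multiplier in $s$ with symbol $\psi(\,\cdot\,/(2^jN))$. These symbols have disjoint supports.

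Put $d(s)=\Phi(a(s))-\Phi(a^\dagger(s))$. As $\|e\|=1$, the squared misfit is at least $\int wd^2\ge\sum_{|j|\le J}\int|P_j(\sqrt w\,d)|^2$. Since $\sqrt w$ is Lipschitz, its commutator with $P_j$ has norm $O(1/N)$ on $L^2(\T)$. Using Plancherel's identity for the penalty, and \eqref{size} for the error terms, we find
\begin{equation}\label{bands}
\F_\alpha(\A)\ge(1-\nu)^{2l}\sum_{|j|\le J}\int_\T\big(w|P_jd|^2+\beta_j\|P_j\A\|_H^2\big)\,ds-o(\omega^2).
\end{equation}

We apply Lemma~\ref{chain} of the appendix twice. First take $E=L^\infty(D)$, $f=\A$, the exponent $l$, and $\Psi(a)=\Phi(\varpi\circ a)$. Here $\varpi:\R\to[a_1/2,2a_2]$ is smooth, has bounded derivatives, and is the identity on $[a_1,a_2]$. The hypothesis of the lemma follows from \eqref{size} and the embedding $H\subset L^\infty(D)$. Next take $E=\R$, $f=\mu\theta$, the exponent $q$, and for $\Psi$ a smooth compactly supported extension of $t\mapsto\Phi(g_t)$ from $[-t_0,t_0]$. Subtracting the two conclusions gives
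$$
P_jd(s)=\Phi'(a(s))\big[P_j\A(s)\big]-\omega\,2^{-jq}\lambda_1(s)\cos(2^jNs)+R_j(s),\qquad\|R_j\|_{L^1(\T)}=o(\omega).
$$
In this formula $\lambda_1(s)$ is the derivative of $\Phi(g_t)$ at $t=\mu\theta(s)$. By \eqref{speed}, $\lambda_1\ge(1-\nu)\lambda$. Consequently,
\begin{align*}
(1-\nu)\lambda\,\omega\,2^{-jq}|\cos(2^jNs)|-|R_j|&\le|P_jd|+\gamma\|P_j\A\|_H\\
&\le\Big(\frac1w+\frac{\gamma^2}{\beta_j}\Big)^{1/2}\big(w|P_jd|^2+\beta_j\|P_j\A\|_H^2\big)^{1/2}.
\end{align*}
Square the positive part of the left side, using $((x-z)^+)^2\ge x^2-2xz$ for $x,z\ge0$. Note that $(1/w+\gamma^2/\beta_j)^{-1}=4^{jq}E_j(\gamma^2,s)\le\max w$. Substitution in \eqref{bands} then gives \eqref{lower}.

\medskip\noindent{\bf Step 4: Comparison of the bounds.} By \eqref{size} and H\"older's inequality,
$$
\int_\T\|F(a(s))-F(a^\dagger(s))\|\,[a(s)]^{1/r}ds\le CN^{-q+(l-q)/r}.
$$
This tends to zero because $q>p_0$. So, by \eqref{rigid},
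$$
\gamma(s)^2\le x_1-I(a(s)),\qquad x_1:=(1+\nu)\lambda^2,
$$
outside a set of $s$ whose measure tends to zero.

Each $E_j$ is convex and decreasing in $x$. Outside the exceptional set we thus have
$$
E_j(\gamma^2,s)\ge E_j(x_1,s)+|\partial_xE_j(x_1,s)|\,I(a(s)).
$$
Also $E_j(x_1,s)\ge E_j(\lambda^2,s)/(1+\nu)$ and $|\partial_xE_0(x_1,s)|\ge1/C_0$. Insert these bounds in \eqref{lower}, keeping the term with $I$ only for $j=0$. The integrands are bounded, so the exceptional set contributes $o(1)$. Passing to the limit along the sequence, and then letting $J\to\infty$, we obtain from \eqref{upper}
$$
(1-\nu)^{2l+2}\Big(\frac{\bar E}{1+\nu}+\frac1{C_0}\limsup\int_\T\cos^2(Ns)\,I(a(s))\,ds\Big)\le(1+\nu)^2\bar E .
$$
The upper limit here is therefore at most $C_0\nu$. The set where $|\cos(Ns)|\le\nu^{1/3}$ has measure at most $C_0\nu^{1/3}$, and $I\le C_0$. It follows that
\begin{equation}\label{final}
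\limsup\int_\T I(a(s))\,ds\le C_0\nu^{1/3}.
\end{equation}
Every sequence has a subsequence of the kind considered, and $C_0$ is uniform in $\beta$. Hence \eqref{final} holds as $\alpha\to0$, uniformly over the data and minimizers in (ii).

The weight $\Gamma h_*$ in $I$ is positive almost everywhere and does not depend on $\nu$. The function $V(a)$ is bounded and comparable to $(a-a_1)(a_2-a)$. So \eqref{final} implies \eqref{bang} once $\nu$, and then $\alpha_0$, are small enough. \qed

\subsection{Online versus Standard Calibration}

For a $p_0$-admissible family, put
$$
\mathcal B(\A^\dagger)=\int_\T\int_{D_0}\frac{(a^\dagger-a_1)(a_2-a^\dagger)}{a^\dagger}.
$$
Let $\A_\alpha$ denote any minimizer of \eqref{tik} with exact data.

\begin{cor}\label{c1}
Let $D_0\subset D$ be compact with positive measure. Every $p_0$-admissible family satisfies
$$
\limsup_{\alpha\to0}\int_\T\int_{D_0}(a_\alpha-a^\dagger)\le\mathcal B(\A^\dagger).
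$$
For the family of Theorem~\ref{t2}, with $\eta$ small enough, the following also hold.
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{\alpha\to0}\int_\T\int_{D_0}(a_\alpha-a^\dagger)\ge\mathcal B(\A^\dagger)-\eta/a_1>0$.
\item[(b)] No sequence $\A_{\alpha_n}$, with arbitrary $\alpha_n>0$, converges to $\A^\dagger$, even in distributions.
\item[(c)] Let $\bar a_\alpha(s)$ minimize $\|F(a)-F(a^\dagger(s))\|^2+\alpha\|a-a_0\|_H^2$ over $Q$. Then, as $\alpha\to0$,
$$
\sup_s\|\bar a_\alpha(s)-a^\dagger(s)\|_H\to0 .
$$
\end{enumerate}
\end{cor}
\begin{proof}
We use the identity
$$
a-a^\dagger=\frac{(a^\dagger-a_1)(a_2-a^\dagger)}{a^\dagger}-\frac{(a-a_1)(a_2-a)}{a}+a_1a_2\Big(\frac1{a^\dagger}-\frac1a\Big).
$$
For $a=a_\alpha$, the integral of the last term tends to zero by Theorem~\ref{t1}(b). This gives the upper bound and, with \eqref{bang}, the first inequality in (a). The second holds because $\mathcal B(\A^\dagger)\to\mathcal B(a_*)>0$ as $\eta\to0$.

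(b) By (a), a convergent sequence would have $\inf\alpha_n>0$. Then $\A_{\alpha_n}-a_0$ would be bounded in $X^l$, and so $\A^\dagger-a_0\in X^l$. Theorem~\ref{t1}(a) would now contradict (a).

(c) Take $\alpha_n\to0$ and $s_n\to s$, and write $\bar a_n=\bar a_{\alpha_n}(s_n)$. Comparison with $a^\dagger(s_n)$ gives $F(\bar a_n)\to F(a^\dagger(s))$ and $\limsup\|\bar a_n-a_0\|_H\le\|a^\dagger(s)-a_0\|_H$. By the weak continuity and injectivity of $F$, we get $\bar a_n-a_0\wto a^\dagger(s)-a_0$ in $H$. The bound on the norms makes this convergence strong. Uniformity follows from the compactness of $\T$.
\end{proof}

Exact data are compatible with every noise level. So (b) excludes all parameter choice rules, including both discrepancy principles.

\begin{rem}
Our family has infinite penalty, so it does not contradict the convergence theorem of \cite{az}. It does limit the uniformity of that theorem. Replacing $\theta$ by a partial sum gives a family in $\Q$ that is smooth in all variables. Given $\alpha_1\in(0,\alpha_0)$, the exact data of a long enough partial sum satisfy the condition in Theorem~\ref{t2}(ii) for all $\alpha\in[\alpha_1,\alpha_0]$. Hence \eqref{bang} holds on that whole range. The standard method, by contrast, converges uniformly over all surfaces $g_t$, $|t|\le t_0$, by the proof of (c).
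\end{rem}

\section{Conclusions}

For the quadratic penalty, the smoothness in the spot required by online calibration can be lowered from $l$ to $2l/(3+\varepsilon)$, endpoint included, and no further. Below that index, coupling the surfaces can destroy a reconstruction that succeeds surface by surface. The error is then set by the a priori bounds $a_1,a_2$, however small the variation of the true family.

Down to the index $l/(2+\varepsilon)$, Theorem~\ref{t1}(b) gives a partial remedy: averages of $1/a$ over fixed bounded regions converge to the correct values. We do not know whether this second index is sharp.

The results concern global minimizers of the continuous problem. The oscillations used in the proof have frequency $\alpha^{-1/(6+2\varepsilon)}$, and a coarse strike mesh may suppress them. We also do not claim that every family rougher than the threshold is badly reconstructed. In particular, we leave open the case of a single jump in $s$.

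\appendix
\section{A Chain Rule in One Frequency Band}

The following lemma is a Banach-valued variant of Bony's paralinearization \cite{bony}. For a continuous function $f:\T\to E$, write $f=\hat f(0)+\sum_{i\ge0}\Delta_if$ for a smooth Littlewood--Paley decomposition. The block $\Delta_if$ has frequencies in $2^{i-1}\le|k|\le2^{i+1}$. In this appendix $|\cdot|_\varrho$ is the norm of $L^\varrho(\T;E)$ or of $L^\varrho(\T)$.

\begin{lem}\label{chain}
Let $E$ be a Banach space, and let $\Psi:E\to\R$ be smooth, with bounded derivatives of each positive order. Let $\psi\in C_c^\infty(\R\setminus\{0\})$ be real and even, and let $P$ be the multiplier with symbol $\psi(k/N)$. Consider a sequence of triples $(f,N,\omega)$ with $N\to\infty$ and $\omega\to0^+$, in which the functions $f:\T\to E$ are continuous and uniformly bounded. Suppose that, for a fixed exponent $\varsigma>0$,
$$
|\Delta_if|_2\le C\omega\,(N/2^i)^\varsigma\qquad\text{for all }i\ge0 .
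$$
Then $\big|P\Psi(f)-\Psi'(f)[Pf]\big|_1=o(\omega)$.
\end{lem}
\begin{proof}
Fix an integer $m>\varsigma$ and a large number $L$. Put
$$
f^\flat=\hat f(0)+\sum_{2^i\le N/L}\Delta_if,\qquad f^\sharp=f-f^\flat .
$$
Then $Pf^\flat=0$ and $|f^\sharp|_2\le C\omega L^\varsigma$.

The blocks $\Delta_if$ are uniformly bounded. For $1\le j\le m$, the inequalities of Bernstein and H\"older therefore give $|\partial_s^j\Delta_if|_{2m/j}\le C2^{ij}|\Delta_if|_2^{j/m}$. Since $m>\varsigma$, the resulting bounds increase geometrically in $i$, and
\begin{equation}\label{gn}
|\partial_s^jf^\flat|_{2m/j}\le C(N/L)^j(\omega L^\varsigma)^{j/m}.
\end{equation}
The function $\partial_s^m\Psi(f^\flat)$ is a sum of bounded multilinear forms applied to derivatives of $f^\flat$ of total order $m$. By \eqref{gn} and H\"older's inequality, its $L^2$ norm is at most $C(N/L)^m\omega L^\varsigma$. Thus
\begin{equation}\label{low}
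|P\Psi(f^\flat)|_2\le C\omega L^{\varsigma-m},
\end{equation}
with $C$ independent of $L$.

For the rest, let $s'=s-t$. Since $\Psi''$ is bounded,
\begin{multline*}
\big|\Psi(f(s'))-\Psi(f^\flat(s'))-\Psi'(f(s))[f^\sharp(s')]\big|\\
\le C\|f^\sharp(s')\|_E\big(\|f^\sharp(s')\|_E+\|f^\sharp(s)\|_E+\|f^\flat(s')-f^\flat(s)\|_E\big).
\end{multline*}
The operator $P$ is convolution over $t\in\R$ with $N\check\psi(Nt)$, where $\check\psi$ is a Schwartz function. Integrate the last inequality against the absolute value of this kernel, and then in $s$. With \eqref{gn} for $j=1$, we get
$$
\big|P\Psi(f)-P\Psi(f^\flat)-\Psi'(f)[Pf]\big|_1\le C|f^\sharp|_2\big(|f^\sharp|_2+N^{-1}|\partial_sf^\flat|_2\big)\le C(L)\,\omega^{1+1/m}.
$$
Combine this with \eqref{low} and divide by $\omega$. Pass to the limit along the sequence, and then let $L\to\infty$.
\end{proof}

\end{document}
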